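\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The minimum degree threshold for spectral outliers in the configuration model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the configuration model with $n$ vertices, average degree $d$ and minimum degree $\delta\gg\sqrt d$. Wang, Li and Huang proved that its rescaled normalized Laplacian obeys the semicircle law. We determine how much larger $\delta$ must be to guarantee, for every degree sequence, that no nontrivial eigenvalue separates from the support of this law. The threshold is explicit and sharp up to a factor $1+o(1)$. It is asymptotic to $\sqrt{d\log n/(\log 4-1)}$ when $d\gg\log n$, and to $d\cos^2\frac{\pi}{2r+2}$ when $(\log n)^{1/(r+1)}\ll d\ll(\log n)^{1/r}$ for an integer $r\ge1$. One formula covers these ranges and all the transitions between them. When $d=n^{o(1)}$ and a positive fraction of the degrees are close to $\delta$, we also find the asymptotic values of the largest and smallest nontrivial eigenvalues.
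\end{abstract}

\maketitle

\section{Introduction}

\subsection{Backgrounds}

Wang, Li and Huang \cite{WLH} studied the normalized Laplacian of the configuration model with average degree $d$ and minimum degree $\delta$. They showed that if $\delta\gg\sqrt d$, then after centering and rescaling its spectral distribution converges to the semicircle law on $[-2,2]$. Such a statement leaves $o(n)$ eigenvalues uncontrolled, while expansion and mixing depend on the extreme ones. We ask what lower bound on $\delta$ is needed to strengthen their theorem to the absence of outliers.

For independent edges, Chung, Lu and Vu \cite{CLV} excluded outliers of the normalized Laplacian when the minimum expected degree exceeds $\sqrt d$ by a power of $\log n$. Coja-Oghlan and Lanka \cite{CL} gave bounds up to constants for a large subgraph of sparser graphs. Benaych-Georges, Bordenave and Knowles \cite{BBK} excluded outliers for the Erd\H{o}s--R\'enyi adjacency matrix when $d\gg\log n$. The exact threshold for that matrix, $d=\log n/(\log4-1)$, was found by Alt, Ducatez and Knowles \cite{ADK} and by Tikhomirov and Youssef \cite{TY}. Its outliers come from vertices of unusually large degree.

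Prescribed degrees do not fluctuate, and random regular graphs have no outliers \cite{Fri,Bor,Sar}. For bounded irregular degrees, however, Dogon and Maor \cite{DM} showed that the second eigenvalue typically exceeds the value suggested by the average degree. They proposed heuristically that its finite-size behavior is explained by rare trees of minimum-degree vertices. We know of no earlier result that locates the threshold for irregular prescribed degrees.

In this paper we find the threshold for every diverging $d$. When $d\gg\log n$, it involves the constant $\log4-1$ of \cite{ADK,TY}. Below $\log n$ it goes through infinitely many further transitions, one at each scale $d\asymp(\log n)^{1/r}$, and we compute it inside each of them. A cascade of a different kind, caused by pendant paths, occurs for the Laplacian gap of Erd\H{o}s--R\'enyi graphs \cite{DR}.

\subsection{Preliminaries}

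Let $d_1,\dots,d_n$ be positive integers with even sum $D$. The configuration model $G$ is the multigraph obtained by giving $d_i$ half-edges to vertex $i$ and matching all half-edges uniformly at random. Its adjacency matrix is $A$, where $A_{ii}$ is twice the number of loops at $i$. We write
\[
d=\frac Dn,\qquad \delta=\min_i d_i,\qquad \kappa_n=\frac d\delta,\qquad q=\frac{\delta^2}{d},\qquad L=\log n .
\]
\emph{Throughout the paper we assume that $q\to\infty$}, which is the hypothesis $\delta\gg\sqrt d$. Put $w_{ij}=\sqrt{d/(d_id_j)}\le q^{-1/2}$ and $u_i=\sqrt{d_i/D}$. The matrix studied in \cite{WLH} is
\[
M=X-Z,\qquad X_{ij}=w_{ij}A_{ij},\qquad Z=\frac{D}{D-1}\sqrt d\,uu^{\mathsf T}.
\]
Here $u$ is a unit vector, $Xu=\sqrt d\,u$ and $\|X\|=\sqrt d$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$. By \cite[Theorem 1.1]{WLH}, their empirical distribution converges in probability to the semicircle law. We use this only through the consequence
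\begin{equation}\label{e:wlh}
\min(\lambda_1,-\lambda_n)\ge2-o(1)\quad\text{w.h.p.}
\end{equation}
As usual, w.h.p.\ means with probability tending to one. We write $c_0$ and $C$ for positive constants that may depend on fixed parameters.

Let $\nu(i)=d_i/D$, and regard $Y_n(i)=d/d_i$ as a random variable under $\nu$. It has mean $1$ and values in $[0,\kappa_n]$. Its Cram\'er transform is $I_n(a)=\sup_t\,(ta-\log\E e^{tY_n})$. Define
\[
h(a)=a\log a-a+1,\qquad K(x\|p)=p\,h\Big(\frac xp\Big)+(1-p)\,h\Big(\frac{1-x}{1-p}\Big).
\]
Thus $h(2)=\log4-1$, and $K$ is the relative entropy of two Bernoulli laws. If $Y\in[0,\kappa]$ has mean $1$, then by convexity of the exponential its Cram\'er transform satisfies
\begin{equation}\label{e:bennett}
I(a)\ge K(a/\kappa\,\|\,1/\kappa)\ge h(a)/\kappa\qquad(0\le a\le\kappa).
\end{equation}
The first inequality is an equality when $Y\in\{0,\kappa\}$.

\subsection{Main Results}

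For $p=\cos^2\theta$ with $0<\theta<\pi/2$, let
\[
r(p)=\Big\lfloor\frac{\pi}{2\theta}\Big\rfloor,\qquad
\gamma(p)=K\Big(p+\sqrt{p(1-p)}\,\cot\big(r(p)\theta\big)\,\Big\|\,p\Big).
\]
The threshold is
\begin{equation}\label{e:threshold}
\delta_*=p_*d,\qquad p_*=\inf\big\{p\in(0,1):\ (pd)^{r(p)}\gamma(p)\ge\log n\big\}.
\end{equation}

\begin{theorem}\label{t:threshold}
Consider the configuration model with $\delta\gg\sqrt d$.
\begin{enumerate}
\item[(i)] If $\delta\ge(1-o(1))\delta_*$, then $\lambda_1\to2$ and $\lambda_n\to-2$ in probability.
\item[(ii)] Suppose that $\limsup\delta/\delta_*<1$, that $\delta/d$ converges, and that all but $o(n)$ vertices have degree $\delta$. Then there is $\eta>0$ such that w.h.p.\ $\lambda_1\ge2+\eta$ and $\lambda_n\le-2-\eta$.
\end{enumerate}
\end{theorem}

No upper bound on $d$ or on the maximum degree is assumed. Convergence of $\delta/d$ can be arranged by passing to a subsequence, and the surplus $D-n\delta$ can always be placed on $o(n)$ vertices. So (i) is the best possible statement in terms of $n$, $d$ and $\delta$. Formula \eqref{e:threshold} gives the following values.
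\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
average degree & $\delta_*$, up to a factor $1+o(1)$\\ \hline
$d\gg\log n$ & $\sqrt{d\log n/(\log4-1)}$\\
$(\log n)^{1/2}\ll d\le 2\log_2n$ & $d/2$\\
$(\log n)^{1/3}\ll d\ll(\log n)^{1/2}$ & $3d/4$\\
$(\log n)^{1/(r+1)}\ll d\ll(\log n)^{1/r}$ & $d\cos^2\frac{\pi}{2r+2}$\\
$1\ll d=(\log n)^{o(1)}$ & $d$
\end{tabular}
\end{center}
We always have $\delta_*\gg\sqrt d$. Hence at every diverging average degree there are sequences that satisfy the hypothesis of \cite{WLH} and have outliers.

Our second result locates the extreme eigenvalues. For $\lambda\ge2$, let $m\in(0,1]$ solve $m+1/m=\lambda$. Given $\kappa\ge1$, put
\[
\phi(s)=\frac{\kappa}{\lambda-s}\quad(s<\lambda),\qquad \phi(s)=\infty\quad(s\ge\lambda).
\]
Note that $\phi(m)=\kappa m$. The iterates $\phi^j(ma)$ are nondecreasing in $a\ge0$ and nonincreasing in $\lambda$. Let
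\[
\rho_j=\inf\{\lambda>2:\ \phi^j(m)<\lambda\},
\]
so that $2=\rho_0\le\rho_1\le\cdots$. Finally, let
\begin{equation}\label{e:an}
a_n=\max\{a:\ \delta I_n(a)\le L\}=\inf_{t>0}\,t^{-1}\big(L/\delta+\log\E e^{tY_n}\big).
\end{equation}
By \eqref{e:bennett} we have $q\,h(a_n)\le L$. Therefore every sequence of models has a subsequence that falls under one of the four cases below.

\begin{theorem}\label{t:edge}
Consider the configuration model with $\delta\gg\sqrt d$ and $d=n^{o(1)}$. Define $\Lambda$ as follows.
\begin{enumerate}
\item[(a)] If $\liminf q/L>0$ and $a_n\to a$, then $\Lambda=2$ for $a\le2$, and $\Lambda=a/\sqrt{a-1}$ for $a>2$.
\item[(b)] Suppose that $\kappa_n\to\kappa<\infty$ and that $Y_n$ converges in law to $Y$, with Cram\'er transform $I$. If $\delta^{r-1}\ll L$ and $L/\delta^r\to c\in[0,\infty)$ for an integer $r\ge2$, then
\[
\Lambda=\inf\{\lambda>\rho_{r-1}:F(\lambda)<\lambda\},\qquad
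F(\lambda)=\max\big\{\E\,\phi^{r-1}(m\xi):\ \E I(\xi)\le c\big\}.
\]
The maximum is over random variables $\xi\in[0,\kappa]$. In particular, $\Lambda=\rho_{r-1}$ if $c=0$.
\item[(c)] If $\kappa_n\to\kappa<\infty$ and $\delta=L^{o(1)}$, then $\Lambda=2\sqrt\kappa$.
\item[(d)] If $\kappa_n\to\infty$ and $q\ll L$, then $\Lambda=\infty$.
\end{enumerate}
In each case $\|M\|\le\Lambda+o(1)$ w.h.p. If in addition
\begin{equation}\label{e:P}
\liminf_{n\to\infty}\frac1n\#\{i:\ d_i\le(1+\eps)\delta\}>0\quad\text{for every }\eps>0,
\end{equation}
then $\lambda_1\to\Lambda$ and $\lambda_n\to-\Lambda$ in probability.
\end{theorem}

\begin{remark}\label{r:break}
The maximum defining $F$ cannot be restricted to constant $\xi$. Take $r=2$ and $Y\in\{0,\kappa\}$ with $\kappa>2$. Let $\lambda\downarrow\rho_1$, so that $z=\lambda-\kappa m\downarrow0$. To reach $\E\phi(m\xi)=\lambda$, a constant $\xi$ needs $I(\xi)\sim z^2(\kappa-1)^2/(2\kappa^2)$. A variable with values in $\{1,\kappa\}$ needs $\E I(\xi)\sim z^2(\log\kappa)/\kappa$, which is smaller for $\kappa=10$.
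\end{remark}

As in \cite{WLH}, all results concern the multigraph. We make no claim about uniformly random simple graphs.

\subsection{Proof Ideas and Difficulties}

The squared norm of a row of $X$ is essentially the average of $Y_n$ over the neighbors of the vertex. It is usually close to $1$, but it is $\kappa_n$ if all the neighbors have degree $\delta$. When $\kappa_n$ is bounded and such vertices are common, a ball of radius $j$ consists of them with probability $\exp(-O(\delta^j))$. Such a ball exists if $\delta^j\ll L$, and it forces $\lambda_1\ge\rho_j-o(1)$. In a transition window only part of the last layer can be atypical. The variable $\xi$ describes how this part is shared among the branches.

There are three difficulties.

\begin{itemize}
\item[1.] The upper bound must hold for arbitrary degrees that may diverge very slowly. Following \cite{ADK}, we combine an Ihara--Bass inequality with the fact that a hypothetical eigenvector has little mass on atypical vertices. The nonbacktracking estimate of \cite{BBK} behind that inequality requires independent entries. However, the inequality itself is affine in the adjacency matrix, so conditional expectation transfers it to the configuration model. This is in the spirit of Hoeffding's comparison of sampling with and without replacement \cite{Hoe}. Couplings with independent edges were used for the bulk spectrum in \cite{DLZ}.

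\item[2.] Atypical vertices form large clusters, which need not be spherically symmetric. We avoid classifying them by constructing one positive supersolution on the whole graph.

\item[3.] By Remark \ref{r:break}, the most likely cluster can indeed be asymmetric. The closed formula \eqref{e:threshold} rests on an entropy inequality, which shows that for the extremal degree sequences this does not happen at $\lambda=2$.
\end{itemize}

\section{Proof of the Upper Bound in Theorem \ref{t:edge}}\label{s:upper}

For any multigraph with adjacency matrix $A$ and symmetric weights $w_{ij}>0$, write
\[
X_{ij}=w_{ij}A_{ij},\qquad S_{ij}=w_{ij}^2A_{ij},\qquad \alpha_i=\sum_jS_{ij}.
\]
For $G$, let $P_{ij}=A_{ij}/d_i$ be the random walk matrix. Then $S_{ij}=P_{ij}Y_n(j)\le\kappa_nP_{ij}$, and $\alpha_i\le\kappa_n$ is the average of $Y_n$ over the neighbors of $i$. Functions are applied to vectors entrywise.

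\subsection{Splitting Large Degrees}\label{s:split}

Split each vertex of degree at least $2\lceil d^2\rceil$ into vertices with degrees in $[\lceil d^2\rceil,2\lceil d^2\rceil)$ by partitioning its half-edges. This gives a configuration model with the same $D$ and $\delta$, with $n'\le n+n/d$ vertices, and with matrix $M'$. Define an isometry $J$ by $(Jf)_{i'}=\sqrt{d_{i'}/d_i}\,f_i$ for each piece $i'$ of $i$. Then $M=\sqrt{n'/n}\,J^{\mathsf T}M'J$.

Hence $\|M\|\le(1+o(1))\|M'\|$, and the principal submatrices on the unsplit vertices agree up to a factor $1+o(1)$. The variable $Y_n$ becomes $(n/n')Y_n+O(1/d)$. So the limits $\kappa$, $Y$ and $c$ are unchanged, as is $a$ by \eqref{e:an}. Condition \eqref{e:P} is also preserved.

In Sections \ref{s:upper} and \ref{s:lower} we may therefore assume that
\begin{equation}\label{e:Delta}
\max_id_i\le\Delta:=\lceil3d^2\rceil=n^{o(1)},
\end{equation}
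provided that our lower bounds use only vertices of degree less than $d^2$.

\subsection{Comparison with Independent Edges}

The first lemma uses only $q\to\infty$, and not \eqref{e:Delta}.

\begin{lemma}\label{l:coupling}
Fix $\tau\in(0,1)$. We can couple $G$ with a multigraph $G'$ having a random number $N\le(1+\tau)D/4$ of edges, whose endpoints are i.i.d.\ with law $\nu$ given $N$, so that
\[
\big\|\E[X'\mid G]-\tau^2X\big\|=o(1),\qquad \E[\alpha_i'\mid G]\le\alpha_i+o(1)
\]
uniformly in $G$ and $i$. Here $X'$ and $\alpha'$ are formed from $G'$ with the original weights $w_{ij}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be a uniformly random word of length $D$ in which the letter $i$ occurs $d_i$ times. Fix a pairing $k\leftrightarrow\bar k$ of the positions. The edges $\{\sigma_k,\sigma_{\bar k}\}$ form $G$.

Independently, let $d_i'\sim\Poi(\tau d_i)$ be independent, with sum $D'$, and put $O_i=(d_i'-d_i)_+$. We build a second word $\sigma'$. If $D'>(1+\tau)D/2$, which has probability at most $e^{-c_0D}$, all its positions are blank. Otherwise, for each $i$ we \emph{keep} a uniformly chosen set of $\min(d_i,d_i')$ occurrences of $i$. We then place $O_i$ \emph{surplus} copies of each letter $i$ in uniformly chosen distinct positions that were not kept. The remaining positions are blank. The pairs of positions with no blank form $G'$.

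The construction commutes with permutations of the positions. So if $D'\le(1+\tau)D/2$, then given $(d_i')$ the word $\sigma'$ is a uniform arrangement of $d_i'$ copies of each $i$ and $D-D'$ blanks. Given $D'$, the vector $(d_i')$ is multinomial with probabilities $\nu$. Hence, given the set of blank positions, the other letters are i.i.d.\ with law $\nu$. This gives the law of $G'$.

Now condition on $\sigma$. Chernoff's bound gives $\E O_i\le\E[(d_i')^2;\,d_i'>d_i]\le e^{-c_0\delta}$. It follows that two positions with different letters are both kept with probability $\tau^2+O(e^{-c_0\delta})$. For two positions with the same letter $i$, the probability is $\tau^2d_i/(d_i-1)+O(e^{-c_0\delta})$. Thus the expected contribution of fully kept pairs to $X'$ differs from $\tau^2X$ by a matrix bounded entrywise by $CX/\delta$. Its norm is at most $C\sqrt d/\delta=o(1)$.

For a unit vector $f$, put $\psi(i)=f_i/\sqrt{d_i}$, with $\psi=0$ on blanks. Then $\langle f,X'f\rangle=\sqrt d\sum_k\psi(\sigma'_k)\psi(\sigma'_{\bar k})$. By Cauchy--Schwarz, the terms with a surplus letter have expected absolute sum at most
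\[
2\sqrt d\,\Big(\E\sum_iO_i\psi(i)^2\Big)^{1/2}\Big(\E\sum_id_i'\psi(i)^2\Big)^{1/2}\le2\sqrt d\,e^{-c_0\delta/2}=o(1).
\]
This proves the first estimate.

For the second, $\alpha_i'=d_i^{-1}\sum_{k:\sigma'_k=i}Y_n(\sigma'_{\bar k})$, with $Y_n=0$ on blanks. Fully kept pairs contribute at most $\alpha_i$. At least $(1-\tau)D/2$ positions are not kept, so a given position receives a surplus letter with probability $O(e^{-c_0\delta})$. The other pairs therefore contribute $O(\kappa_ne^{-c_0\delta})=o(1)$ in expectation.
\end{proof}

A \emph{Poisson multigraph with means $p_{ij}$} has independent entries $A_{ij}\sim\Poi(p_{ij})$ for $i<j$ and $A_{ii}\sim2\Poi(p_{ii}/2)$. The next lemma is a weighted form of \cite[Proposition 6.1]{ADK}.

\begin{lemma}\label{l:poisson}
Consider a Poisson multigraph with $p_{ij}\le n^{-1+o(1)}$, and weights with $w_{ij}^2\le1/q$ and $w_{ij}^2p_{ij}\le1/n$, where $1\ll q=n^{o(1)}$. For fixed $\eps>0$, with probability $1-O(n^{-10})$,
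\[
\pm(X-\E X)\preceq(1+\eps)\Id+\diag(\alpha).
\]
\end{lemma}

\begin{proof}
Let $A^\circ$ be the adjacency matrix of the underlying simple graph, and put $H=X^\circ-\E X^\circ$. A row sum $U$ of $A-A^\circ$ satisfies
\[
\E\, n^{U/4}\le\exp\Big(n^{1/2}p_{ii}+n^{1/4}\sum_jp_{ij}^2\Big)\le2 .
\]
So all these row sums are at most $44$ with probability $1-O(n^{-10})$. On this event $\|X-\E X-H\|=o(1)$.

The matrix $H$ has independent centered entries with $\E H_{ij}^2\le1/n$ and $|H_{ij}|\le q^{-1/2}$, and $2\le\sqrt q\le n^{1/13}$. Let $B$ be its nonbacktracking matrix. Under these conditions, \cite[Theorem 2.5]{BBK} states that the spectral radius of $B$ is at least $t\ge1$ with probability at most $Cn^{3-c_0\sqrt q\log t}$. By \cite[Lemma 4.1]{BBK}, a real number $t>\max|H_{ij}|$ is an eigenvalue of $B$ exactly when
\[
t\,\Id+\diag\Big(\sum_j\frac{tH_{ij}^2}{t^2-H_{ij}^2}\Big)-H-\Big[\frac{H_{ij}^3}{t^2-H_{ij}^2}\Big]_{ij}
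\]
is singular. This matrix is positive definite for large $t$. By continuity, it is positive definite at $t=1+\eps/2$ with probability $1-O(n^{-10})$. Bounding its last term by the diagonal matrix of absolute row sums gives
\[
H\preceq t\,\Id+\diag\Big(\sum_j\frac{H_{ij}^2}{t-|H_{ij}|}\Big).
\]
For large $n$ we have $t-|H_{ij}|\ge1$, and $\sum_jH_{ij}^2\le\sum_jw_{ij}^2(A_{ij}+p_{ij}^2)\le\alpha_i+o(1)$. The same argument applies to $-H$.
\end{proof}

\begin{proposition}\label{p:bethe}
W.h.p., every unit eigenvector $v$ of $M$ whose eigenvalue $\mu$ has $|\mu|>2$ satisfies
\begin{equation}\label{e:bethe}
|\mu|\le(1+o(1))\Big(1+\sum_i\alpha_iv_i^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Given $N=k\ge1$, the graph $G'$ is the Poisson multigraph with means $2k\nu(i)\nu(j)\le d_id_j/D$, conditioned to have $k$ edges. This condition has probability at least $c_0/\sqrt D\ge1/n$. Before conditioning, the mean of the weighted adjacency matrix is a multiple of $uu^{\mathsf T}$. By Lemma \ref{l:poisson}, outside an event $\mathcal E$ of probability $O(n^{-9})$,
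\[
|\langle f,X'f\rangle|\le1+\eps+\sum_i\alpha_i'f_i^2\quad\text{for all unit }f\perp u .
\]
We always have $\|X'\|\le D$. Taking conditional expectations and using Lemma \ref{l:coupling}, we get
\[
\tau^2|\langle f,Xf\rangle|\le1+\eps+\sum_i\alpha_if_i^2+o(1)+D\,\PP(\mathcal E\mid G)\quad\text{for all unit }f\perp u.
\]
The last term is $o(1)$ w.h.p. Since $u$ is an eigenvector of $M$ with eigenvalue $o(1)$, we may take $f=v$. Finally, $\eps$ and $\tau$ are arbitrary.
\end{proof}

\subsection{A Criterion for the Norm}

Fix $\eps>0$. Let $V=\{i:\alpha_i>1+\eps\}$, and let $V_R$ be the set of vertices within distance $R$ of $V$. We write $\one_T$ for the coordinate projection onto a set $T$.

\begin{lemma}\label{l:criterion}
Consider random weighted multigraphs, symmetric matrices $Z$, and $M=X-Z$. Fix $\lambda\ge2+\eps$ and suppose that the following hold w.h.p.
\begin{enumerate}
\item We have $\max_i\alpha_i\le C$, and the conclusion of Proposition \ref{p:bethe} holds.
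\item For each fixed $R$, we have $\|\one_{V_R}Z\|=o(1)$, and every $T\subseteq V_R$ spans at most $(1+o(1))|T|$ edges.
\item There is a positive vector $g$ with $1/g_i+(Sg)_i\le\lambda+o(1)$ for all $i$.
\end{enumerate}
Then $\|M\|\le\lambda+o(1)$ w.h.p.
\end{lemma}

\begin{proof}
We first bound $X$ on $V_R$ by a weighted form of the orientation argument of \cite{Hay}. By (2) and the max-flow min-cut theorem, each edge inside $V_R$ can divide a unit of mass between its endpoints so that every vertex receives at most $1+o(1)$. For the share of an edge $ij$ given to $i$, use
\[
2w_{ij}|f_if_j|\le f_i^2/g_i+w_{ij}^2g_if_j^2 .
\]
Summing over all shares, for $f$ supported on $V_R$ we obtain
\[
|\langle f,Xf\rangle|\le\sum_i\Big(\frac{1+o(1)}{g_i}+(Sg)_i\Big)f_i^2\le(\lambda+o(1))\|f\|^2 .
\]

Now fix $\eta>0$ and suppose that $Mv=\mu v$, with $\|v\|=1$ and $|\mu|\ge\lambda+\eta$. For $j<R$,
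\[
\mu\one_{V_j}v=\one_{V_j}X\one_{V_{j+1}}v-\one_{V_j}Zv .
\]
Iterating gives $\|\one_Vv\|\le(\lambda/(\lambda+\eta))^R+o(1)$. Then \eqref{e:bethe} yields $|\mu|\le2+\eps+C(\lambda/(\lambda+\eta))^{2R}+o(1)$. This is a contradiction when $R$ is large.
\end{proof}

\subsection{Bounds on Neighborhoods}

In the rest of this section we assume that $\liminf q/L>0$ or that $\kappa_n$ is bounded. In both cases $q\gg\log\Delta$. Let $\bar Y_k$ be the mean of $k$ independent copies of $Y_n$. By Chernoff's bound and \eqref{e:bennett},
\begin{equation}\label{e:chernoff}
\PP(\bar Y_k\ge a)\le e^{-\delta I_n(a)}\le e^{-qh(a)}\qquad(k\ge\delta,\ a\ge1).
\end{equation}

Fix $j\ge0$. Exploring a ball of radius $j$ takes $n^{o(1)}$ steps, and each step closes a cycle with probability at most $n^{-1+o(1)}$. Hence w.h.p.\ no such ball contains two cycles, where loops and double edges count as cycles. Call this event $\Omega$.

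Fix a vertex $x$. Let $\mathcal F$ record all edges incident to vertices at distance less than $j$ from $x$. It determines the sphere $W$ of radius $j$. Go through the half-edges of $W$ in order and give each a \emph{mark}. If the half-edge is still unmatched, expose its partner and use it as the mark. Otherwise use an independent uniform half-edge. For $y\in W$, let $\tilde\alpha_y$ be the average of $Y_n$ over the vertices that carry the $d_y$ marks of $y$.

There are $k=n^{o(1)}$ marks. Given $\mathcal F$, each sequence of marks has probability at most $(D-n^{o(1)})^{-k}\le2D^{-k}$. So for nonnegative functions $\chi_y$,
\begin{equation}\label{e:marks}
\E\Big[\prod_{y\in W}\chi_y(\tilde\alpha_y)\,\Big|\,\mathcal F\Big]\le2\prod_{y\in W}\E\chi_y(\bar Y_{d_y}).
\end{equation}
On $\Omega$, at most two half-edges of $y$ are already matched when their turn comes. Thus $|\alpha_y-\tilde\alpha_y|\le2\kappa_n/\delta=2/q$ on $\Omega$.

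\begin{lemma}\label{l:small}
Condition (2) of Lemma \ref{l:criterion} holds w.h.p.
\end{lemma}

\begin{proof}
Take $j=0$ in \eqref{e:marks}. By \eqref{e:chernoff}, $\E[|V|;\Omega]\le2ne^{-qh(1+\eps/2)}$. As $q\gg\log\Delta$, w.h.p.\ $|V_R|\le n\Delta^{-C}$ for any fixed $R$ and $C$. In particular, $\|\one_{V_R}Z\|\le2\sqrt{\Delta|V_R|/n}=o(1)$.

Fix $\eta\in(0,1)$ and a set of $s\le n\Delta^{-6/\eta}$ vertices, and expose its half-edges one at a time. Each exposure lands in the set with probability at most $s\Delta/n$. So the set spans at least $k\ge s$ edges with probability at most
\begin{equation}\label{e:span}
\binom{s\Delta}{k}\Big(\frac{s\Delta}{n}\Big)^k\le\Big(\frac{e\Delta^2s}{n}\Big)^k .
\end{equation}
The probability that some such set spans at least $(1+\eta)s$ edges is therefore at most
\[
\sum_{1\le s\le n\Delta^{-6/\eta}}\Big(\frac{en}{s}\Big)^s\Big(\frac{e\Delta^2s}{n}\Big)^{(1+\eta)s}\le\sum_{s\ge1}(e^3\Delta^{-2})^s=o(1).\qedhere
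\]
\end{proof}

\begin{lemma}\label{l:ld}
Suppose that $\kappa_n\to\kappa<\infty$, that $Y_n\to Y$ in law, and that $L/\delta^{j+1}\to c<\infty$. Let $\Psi$ be continuous on a neighborhood of $[0,\kappa]$. Then w.h.p.
\[
\max_x\,\big(P^j\Psi(\alpha)\big)_x\le\Gamma(c)+o(1),\qquad\Gamma(c):=\max\{\E\Psi(\xi):\ \E I(\xi)\le c\}.
\]
\end{lemma}

\begin{proof}
The function $\Gamma$ is concave and nondecreasing on $[0,\infty)$. It is upper semicontinuous, because $I$ is lower semicontinuous and the laws on $[0,\kappa]$ form a compact set. So for $\eta>0$ it has an affine majorant $t\mapsto b+\beta t$ with $\beta>0$ and $b+\beta c\le\Gamma(c)+\eta$. Taking $\xi$ constant shows that $\Psi-b\le\beta I$.

For any sequence $k=k_n\ge\delta$, the G\"artner--Ellis theorem shows that $\bar Y_k$ satisfies a large deviation principle with speed $k$ and rate $I$. Varadhan's lemma then gives
\begin{equation}\label{e:varadhan}
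\E\exp\big(k(\Psi(\bar Y_k)-b)/\beta\big)\le e^{o(k)}\quad\text{uniformly in }k\ge\delta;
\end{equation}
see \cite[Theorems 2.3.6 and 4.3.1]{DZ}.

For $y\in W$, let $\omega_y\le\delta^{-j}$ be the probability that the random walk from $x$ follows the breadth-first tree down to $y$. These weights are $\mathcal F$-measurable and sum to at most $1$. On $\Omega$, at most three half-edges of each internal vertex fail to lead to a child, so $\sum_y\omega_y=1-O(1/\delta)$. Hence on $\Omega$,
\[
\big(P^j\Psi(\alpha)\big)_x=b+U+o(1),\qquad U:=\sum_{y\in W}\omega_y\big(\Psi(\tilde\alpha_y)-b\big).
\]
Since $\delta^{j+1}\omega_y/d_y\le1$, the bounds \eqref{e:marks} and \eqref{e:varadhan} and Jensen's inequality give
\[
\E\big[e^{\delta^{j+1}U/\beta}\mid\mathcal F\big]\le2\prod_{y\in W}\Big(\E e^{d_y(\Psi(\bar Y_{d_y})-b)/\beta}\Big)^{\delta^{j+1}\omega_y/d_y}\le e^{o(\delta^{j+1})}.
\]
Therefore $\PP(U\ge\beta c+\eta)\le\exp(-\delta^{j+1}(c+\eta/\beta-o(1)))=o(1/n)$. A union bound over $x$ finishes the proof.
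\end{proof}

\subsection{Conclusion of the Upper Bound}\label{s:concl}

Case (d) needs no proof. In the other cases, it remains to bound $\max_i\alpha_i$ and to construct the vector $g$ in Lemma \ref{l:criterion}.

\smallskip\noindent\textbf{Case (a).}
For $\eta>0$ we have $\delta I_n(a_n+\eta/2)>L$. Since $I_n$ is convex and $I_n(1)=0$, it follows that $\delta I_n(a_n+\eta)\ge(1+c_0)L$. By \eqref{e:chernoff} and \eqref{e:marks} with $j=0$, w.h.p.\ $\max_i\alpha_i\le a+o(1)$.

Next take $j=1$. The probability that $\Omega$ holds and some vertex has $k$ other neighbors in $V$ is at most $2n(\Delta e^{-qh(1+\eps/2)})^k$. This is $o(1)$ for a large constant $k$. On $\Omega$ the entries of $A$ are at most $2$. So w.h.p.
\begin{equation}\label{e:casea}
\max_i\alpha_i\le a+o(1),\qquad\max_i\sum_{y\in V}S_{iy}=o(1).
\end{equation}

Let $\lambda>\Lambda$, so that $am<\lambda$. Put $g=m$ outside $V$ and $g=1/(\lambda-am)$ on $V$. By \eqref{e:casea}, $Sg\le m\alpha+o(1)$. Hence $1/g+Sg\le\lambda+\eps+o(1)$ everywhere. Lemma \ref{l:criterion} gives $\|M\|\le\lambda+\eps+o(1)$, as required.

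\smallskip\noindent\textbf{Case (b).}
Here $\alpha\le\kappa_n$ is bounded. Let $\lambda>\Lambda$, so that $\phi^{r-1}(m)<\lambda$ and $F(\lambda)<\lambda$, and take $\eps\le\lambda-2$. Define vectors by
\[
s_{-1}\equiv m,\qquad g_j=\frac1{\lambda-s_{j-1}},\qquad s_j=Sg_j\qquad(0\le j\le r).
\]
Thus $g_0\equiv m$ and $s_0=m\alpha$. We first check that the denominators stay positive.

Let $\phi_n$ be $\phi$ with $\kappa_n$ in place of $\kappa$. For $j\le r-2$, the quantity $\phi_n^j(m\alpha)\le\phi_n^{j+1}(m)$ stays below $\lambda$ by a constant. We claim that
\[
s_j\le P^j\phi_n^j(m\alpha)\qquad(0\le j\le r-1).
\]
This is clear for $j=0$. If it holds for some $j\le r-2$, then $S\le\kappa_nP$ and the convexity of $\phi_n$ give
\[
s_{j+1}\le P\phi_n(s_j)\le P\phi_n\big(P^j\phi_n^j(m\alpha)\big)\le P^{j+1}\phi_n^{j+1}(m\alpha).
\]
The functions $\phi_n^{r-1}(m\,\cdot)$ converge to $\phi^{r-1}(m\,\cdot)$ uniformly near $[0,\kappa]$. So Lemma \ref{l:ld} gives $s_{r-1}\le F(\lambda)+o(1)$ w.h.p. Consequently $s_j\le\lambda-c_0$ for all $j\le r-1$.

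It follows that $|s_j-s_{j-1}|\le CP|s_{j-1}-s_{j-2}|$ for $1\le j\le r$. Hence
\[
|s_r-s_{r-1}|\le CP^r|\alpha-1|.
\]
Apply Lemma \ref{l:ld} with $j=r$, $c=0$ and $\Psi(a)=|a-1|$. Since $I$ vanishes only at $1$, the right side is uniformly $o(1)$ w.h.p. Therefore
\[
1/g_r+Sg_r=\lambda+s_r-s_{r-1}=\lambda+o(1),
\]
and Lemma \ref{l:criterion} applies. This argument did not use $\delta^{r-1}\ll L$.

\smallskip\noindent\textbf{Case (c).}
The constant vector $g=\kappa^{-1/2}$ satisfies $1/g+Sg\le2\sqrt\kappa+o(1)$. So Lemma \ref{l:criterion} applies with $\lambda=2\sqrt\kappa+\eps$. This argument did not use $\delta=L^{o(1)}$. \qed

\section{Proof of the Lower Bound in Theorem \ref{t:edge}}\label{s:lower}

\subsection{Finding an Atypical Tree}

We consider trees $\cT$ of fixed depth $R$ whose nodes have labels in $\{1,\dots,n\}$. The root has label $x$ and has $d_x$ children. Any other node with label $i$ at depth less than $R$ has $d_i-1$ children. Let $\PP_x$ be the law under which the labels below the root are independent with law $\nu$.

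Let $\cT^\circ$ be obtained by deleting the nodes whose labels have degree at least $d^2$, together with their descendants. Write $\|\cT^\circ\|$ for the norm of its adjacency matrix with the weights $w$. Relative entropy is denoted by $\Ent$.

\begin{lemma}\label{l:plant}
Fix $\lambda,R,C$ and $\eta\in(0,1)$. Suppose that for at least $\eta n$ vertices $x$ there is a law $Q_x$ on these trees, under which the labels are chosen in breadth-first order with conditional laws at most $C\nu$. Suppose also that, uniformly in $x$,
\[
\Ent(Q_x\,|\,\PP_x)\le(1-\eta)L,\qquad Q_x(\|\cT^\circ\|\ge\lambda)\to1 .
\]
Then $\min(\lambda_1,-\lambda_n)\ge\lambda-o(1)$ w.h.p.
\end{lemma}

\begin{proof}
Run up to $\lceil n^{1-\eta/3}\rceil$ breadth-first explorations of $G$ to depth $R$. Start each at one of these vertices $x$ that has not been seen, and abandon it if it hits a seen vertex. The set of seen vertices always has size at most $n^{1-\eta/3+o(1)}$ and $\nu$-measure at most $n^{-\eta/3+o(1)}$.

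Condition on the previous explorations. Let $\mathcal E$ be the set of trees with $\|\cT^\circ\|\ge\lambda$ whose labels are distinct and unseen. A tree has $n^{o(1)}$ nodes, so the bound $C\nu$ gives $Q_x(\mathcal E)\to1$. The entropy inequality
\[
Q_x(\mathcal E)\log\frac1{\PP_x(\mathcal E)}\le\Ent(Q_x\,|\,\PP_x)+\log2
\]
then yields $\PP_x(\mathcal E)\ge n^{-1+2\eta/3}$. An exposure hits a given unseen vertex $i$ with probability at least $\nu(i)$. So the next exploration produces a tree in $\mathcal E$ with probability at least $\PP_x(\mathcal E)$. W.h.p.\ some exploration succeeds, and we stop at the first one that does.

With conditional probability $1-o(1)$, no further edge has both ends in this tree. Then $\cT^\circ$ is an induced subgraph of $G$. Its spectrum is symmetric about $0$, and the corresponding principal submatrix of $Z$ has norm $o(1)$. Interlacing finishes the proof.
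\end{proof}

To bound $\|\cT^\circ\|$ from below, define from the leaves upward
\begin{equation}\label{e:cavity}
s_v=\sum_{z\text{ child of }v\text{ in }\cT^\circ}w_{vz}^2\,g_z,\qquad g_v=\frac1{\lambda-s_v},
\end{equation}
with $g_v=\infty$ if $s_v\ge\lambda$. If $\|\cT^\circ\|<\lambda$, the numbers $\lambda-s_v$ are the pivots in Gaussian elimination of a positive definite matrix, so they are positive. Thus $s_{\rm root}\ge\lambda$ implies $\|\cT^\circ\|\ge\lambda$.

\smallskip\noindent\textbf{Observation.}
Fix constants $f,a,g>0$. Condition on the label of $v$, and take a group forming a fraction $f+o(1)$ of its children in $\cT$. Suppose that their labelled subtrees are independent, and that $Y_n$ has mean at least $a-o(1)$ under the law of each label. Suppose also that $g_z\ge g-o(1)$ w.h.p.\ given the label of $z$, uniformly over undeleted labels. Then w.h.p.\ the group contributes at least $fag-o(1)$ to $s_v$.

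\smallskip
Indeed, the terms $w_{vz}^2\min(g_z,g)$ are independent and lie in $[0,g/q]$. We have $w_{vz}^2=Y_n(z)/d_v$, and deleted nodes have $Y_n\le1/d$. So the sum has mean at least $fag-o(1)$. Its variance is at most $g/q$ times its mean, and Chebyshev's inequality applies.

In particular, let $\lambda>2$ and suppose that the $k$ generations below a node $v$ at depth $R-k$ have independent labels with law $\nu$. Then $g_v\ge m_k-o(1)$ w.h.p., where $m_0=1/\lambda$ and $m_{k+1}=1/(\lambda-m_k)$. The sequence $m_k$ increases to $m$.

\subsection{The Changes of Measure}

Fix a small $\eps>0$ and call $i$ \emph{light} if $d_i\le(1+\eps)\delta$. All roots below are light. Under \eqref{e:P} there are at least $c_0n$ of them.

\begin{proposition}\label{p:tilt}
Suppose that $d=n^{o(1)}$, that $\kappa_n\to\kappa<\infty$, that $Y_n\to Y$ in law, and that \eqref{e:P} holds. Let $\lambda>2$ and $k\ge0$. Let $\xi$ take finitely many values in $\{1\}\cup(1,\operatorname{ess\,sup}Y)$, and be constant if $k=0$. If
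\[
\lambda<\E\phi^k(m\xi)<\infty,\qquad\delta^k\ll L,\qquad\limsup\frac{\delta^{k+1}\E I(\xi)}{L}<1,
\]
then $\min(\lambda_1,-\lambda_n)\ge\lambda-o(1)$ w.h.p.
\end{proposition}

\begin{proof}
For each value $a$ of $\xi$, choose $t_a\ge0$ so that the law of $Y$ tilted by $e^{t_aY}$ has mean $a$, with $t_1=0$. Let $\nu_a$ be proportional to $e^{t_aY_n}\nu$. Then $\nu_a\le C\nu$, the mean of $Y_n$ under $\nu_a$ is $a+o(1)$, and $\Ent(\nu_a\,|\,\nu)=(1+o(1))I(a)$.

Divide the children of the root into groups indexed by the values $a$, with proportions tending to $\PP(\xi=a)$. Descendants inherit the group. Define $Q_x$ by choosing labels independently as follows:
\begin{itemize}
\item at depths $1,\dots,k$, use $\nu$ conditioned on being light;
\item at depth $k+1$ in group $a$, use $\nu_a$;
\item at greater depths, use $\nu$.
\end{itemize}
The light vertices have $\nu$-measure at least $c_0$, so all these laws are at most $C\nu$. The chain rule gives
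\[
\Ent(Q_x\,|\,\PP_x)\le C\delta^k+(1+o(1))\big((1+\eps)\delta\big)^{k+1}\E I(\xi).
\]
This is at most $(1-\eta)L$ if $\eps$ and $\eta$ are small.

By the Observation, a node $v$ at depth $k$ in group $a$ has $s_v\ge am_{R-k-1}-o(1)$ w.h.p. Light vertices have $Y_n\ge\kappa_n/(1+\eps)$. Applying the Observation $k$ more times gives
\[
s_{\rm root}\ge\E\,\tilde\phi^{\,k}(m_{R-k-1}\xi)-o(1)\quad\text{w.h.p.},\qquad\tilde\phi:=\phi/(1+\eps).
\]
By continuity, the right side exceeds $\lambda$ for small $\eps$ and large $R$. Lemma \ref{l:plant} applies.
\end{proof}

\subsection{Conclusion of the Lower Bound}

By \eqref{e:wlh}, it suffices to prove that $\min(\lambda_1,-\lambda_n)\ge\lambda-o(1)$ w.h.p.\ for a dense set of $\lambda\in(2,\Lambda)$.

\smallskip\noindent\textbf{Cases (b) and (c).}
Suppose that $\rho_{k-1}<\lambda<\rho_k$ and $\delta^k\ll L$. Monotonicity in $\lambda$ gives $\lambda<\phi^k(m)<\infty$, so Proposition \ref{p:tilt} applies with $\xi=1$.

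In case (c) this works for every $k$. If $\lambda>\sup_k\rho_k$, the nondecreasing sequence $\phi^k(m)$ stays below $\lambda$. It then converges to a solution of $s(\lambda-s)=\kappa$, which forces $\lambda\ge2\sqrt\kappa$. So $\sup_k\rho_k\ge2\sqrt\kappa$, and case (c) follows.

In case (b) it remains to treat $\rho_{r-1}<\lambda<\Lambda$. As $F$ is nonincreasing, $F(\lambda)>\lambda$. Since $\phi^{r-1}(m)<\lambda$, this forces $c>0$. Take a maximizer $\xi$, replace it by $1+(1-\eta)(\xi-1)_+$, and round it down to a fine grid containing $1$. By convexity of $I$, the new variable has $\E I(\xi)\le(1-\eta)c$. For small $\eta$ and a fine enough grid, it still has $\lambda<\E\phi^{r-1}(m\xi)<\infty$. Proposition \ref{p:tilt} applies with $k=r-1$.

\smallskip\noindent\textbf{Case (a).}
Here $am>\lambda$. Choose $a'\in(1,a)$ with $a'm>\lambda$. Give the children of the root the law $\nu'\propto e^{tY_n}\nu$, where $t=t_n>0$ makes the mean of $Y_n$ equal to $a'$. Use $\nu$ at greater depths. Convexity of $I_n$ gives
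\[
t(a_n-a')\le I_n(a_n)\le\frac L\delta,\qquad\Ent(\nu'\,|\,\nu)=I_n(a')\le\frac{a'-1}{a_n-1}\cdot\frac L\delta .
\]
The first bound shows that $t\kappa_n=O(L/q)=O(1)$, so $\nu'\le C\nu$. The second gives the entropy condition of Lemma \ref{l:plant} for small $\eps$. Finally, for large $R$, w.h.p.\ $s_{\rm root}\ge a'm_{R-1}-o(1)>\lambda$.

\smallskip\noindent\textbf{Case (d).}
Take $R=1$ and a large constant $b$. Let $\nu'$ be obtained from $\nu$ by multiplying the mass of each light vertex by $b$ and normalizing, and use it for the children of the root. The light vertices have $\nu$-measure $O(1/\kappa_n)=o(1)$. So the total entropy is $O(\delta/\kappa_n)=O(q)=o(L)$. Since $\nu(i)Y_n(i)=1/n$, the mean of $Y_n$ under $\nu'$ is at least $c_0b$, with $c_0$ independent of $b$. For large $b$, w.h.p.\ $s_{\rm root}\ge c_0b/\lambda-o(1)>\lambda$, and Lemma \ref{l:plant} applies. This completes the proof of Theorem \ref{t:edge}. \qed

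\section{Proof of Theorem \ref{t:threshold}}

\subsection{The Variational Problem at $\lambda=2$}

Put $p_j=\cos^2\frac{\pi}{2j+2}$. Then $r(p)=r$ exactly when $p\in[p_{r-1},p_r)$. Fix such a $p=\cos^2\theta\in(0,1)$, let $\kappa=1/p$, and define
\[
x_j=p+\sqrt{p(1-p)}\cot(j\theta)=\frac{\cos\theta\,\sin((j+1)\theta)}{\sin(j\theta)}\qquad(1\le j\le r).
\]
Then $2p=x_1>\dots>x_r\ge p$ and $\gamma(p)=K(x_r\|p)$. Also $x_r<1$, because $1-x_r=-\sin\theta\cos((r+1)\theta)/\sin(r\theta)$. A direct computation gives $x_j(2p-x_{j+1})=p$. At $\lambda=2$ we have $m=1$, and these identities read
\begin{equation}\label{e:orbit}
\kappa x_1=2,\qquad\phi(\kappa x_{j+1})=\kappa x_j\quad(1\le j<r).
\end{equation}
For $r\ge2$ they also give
\begin{equation}\label{e:pole}
x_{r-1}-1=\frac{x_r-p}{2p-x_r}\ge\frac{x_r-p}{p}\ge0.
\end{equation}

\begin{lemma}\label{l:gamma}
The function $\gamma$ is continuous and strictly increasing on each interval where $r(p)$ is constant. Moreover $\gamma\le\log2$, and $\gamma(p)\sim h(2)p$ as $p\to0$.
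\end{lemma}

\begin{proof}
Continuity is clear. For $p_{r-1}<p<p_r$, Taylor's formula for $K(\cdot\|p)$ gives
\[
\gamma(p)=\int_0^1\frac{(1-s)\,ds}{(\tan r\theta+s\tan\theta)(\tan r\theta-s\cot\theta)} .
\]
Both factors in the denominator are positive and strictly increasing in $\theta$, which proves the monotonicity. For $p\ge1/2$ we have $\gamma(p)\le K(1\|p)\le\log2$. For $p<1/2$ we have $\gamma(p)=K(2p\|p)$. This increases to $\log2$, and equals $h(2)p+O(p^2)$ near $0$.
\end{proof}

\begin{lemma}\label{l:h}
For $y\ge0$ and $t>0$, we have $(y+t)h(y)\ge(y-1)^2\log(1+t)$.
\end{lemma}

\begin{proof}
Assume that $y\ne1$, and put
\[
b=\frac{h(y)}{(y-1)^2}=\int_0^1\frac{1-s}{1+s(y-1)}\,ds .
\]
Jensen's inequality gives $\log b\ge\int_0^1\log\frac{1-s}{1+s(y-1)}\,ds=-1-(y-1)b$. Using $\log z\le z-1$ with $z=(1+t)b$, we get
\[
\log(1+t)\le(1+t)b-1-\log b\le(y+t)b.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:radial}
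Let $r=r(p)\ge2$ and $\kappa=1/p$. Let $Y\in[0,\kappa]$ have mean $1$, and let $c\le\gamma(p)$. Then the formula in Theorem \ref{t:edge}(b) gives $\Lambda=2$.
\end{proposition}

\begin{proof}
Let $\Phi(x)=\phi^{r-1}(\kappa x)$, evaluated at $\lambda=2$. By \eqref{e:orbit}, $\Phi(p)\le\Phi(x_r)=2$. By monotonicity in $\lambda$ we get $\rho_{r-1}=2$, which settles the case $c=0$.

So assume that $c>0$. Then $x_r>p$, and $x_{r-1}>1$ by \eqref{e:pole}. On $x<x_{r-1}$, the map $\Phi$ is an increasing M\"obius function. By \eqref{e:orbit}, it has value $2$ at $x_r$ and a pole at $x_{r-1}$. Hence for some $b>0$,
\begin{equation}\label{e:mobius}
\Phi(x)=2+b\,\frac{x-x_r}{x_{r-1}-x}\qquad(0\le x\le1).
\end{equation}

Let $\ell>0$ be the derivative of $K(\cdot\|p)$ at $x_r$. For $x\in[0,1]$, put $y=\frac{1-x}{1-x_r}$ and $t=\frac{x_{r-1}-1}{1-x_r}$. By \eqref{e:pole},
\[
\ell=\log\Big(1+\frac{x_r-p}{p(1-x_r)}\Big)\le\log(1+t).
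\]
Lemma \ref{l:h} therefore gives
\[
K(x\|x_r)\ge(1-x_r)h(y)\ge\ell\,(1-x_r)\frac{(y-1)^2}{y+t}=\ell\,\frac{(x-x_r)^2}{x_{r-1}-x}.
\]
Insert this into the identity $K(x\|p)=\gamma(p)+\ell(x-x_r)+K(x\|x_r)$ and use \eqref{e:mobius}. We obtain
\[
K(x\|p)\ge\gamma(p)+\frac{\ell\,(x_{r-1}-x_r)}{b}\,\big(\Phi(x)-2\big)\qquad(0\le x\le1).
\]
If $\E I(\xi)\le\gamma(p)$, then $\E K(p\xi\|p)\le\gamma(p)$ by \eqref{e:bennett}, and so $\E\Phi(p\xi)\le2$. For $\lambda>2$ we have $\phi^{r-1}(m\xi)\le\Phi(p\xi)$. Thus $F(\lambda)\le2<\lambda$ for all $\lambda>2$.
\end{proof}

\subsection{Conclusion}

The next proposition treats the case $\delta\ll d$ and removes the restriction $d=n^{o(1)}$. Its proof adapts the preceding arguments and is given in Appendix \ref{s:app}.

\begin{proposition}\label{p:dense}
Let $q\to\infty$, with no upper bound on the degrees.
\begin{enumerate}
\item[(i)] If $\liminf h(2)q/L\ge1$, then $\|M\|\le2+o(1)$ w.h.p.
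\item[(ii)] Suppose that $\limsup h(2)q/L<1$, that $\kappa_n\to\infty$, and that all but $o(n)$ vertices have degree $\delta$. Then there is $\eta>0$ such that $\min(\lambda_1,-\lambda_n)\ge2+\eta$ w.h.p.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:threshold}(i)]
By \eqref{e:wlh}, only the upper bound on $\|M\|$ is needed. We may pass to subsequences, so assume that $\delta/d\to p\in[0,1]$. Then $\limsup p_*\le p$.

If $p=0$, Lemma \ref{l:gamma} gives $L\le p_*d\,\gamma(p_*)\sim h(2)p_*^2d\le(1+o(1))h(2)q$. So Proposition \ref{p:dense}(i) applies. It also applies if $p>0$ and $d\ge L^2$. We may therefore assume that $p>0$ and $d\le L^2$. If $p=1$, use the bound $\|M\|\le2\sqrt\kappa+o(1)$ from Section \ref{s:concl}.

Now let $0<p<1$ and $r=r(p)$, and fix $p'\in(p,p_r)$. For large $n$ there is $p''<p'$ with $L\le(p''d)^{r(p'')}\gamma(p'')$. By Lemma \ref{l:gamma} and $d\to\infty$, the right side is at most $(p'd)^r\gamma(p')$. Letting $p'\downarrow p$, we find that
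\[
\limsup L/\delta^r\le\gamma(p).
\]
If $r=1$, then a subsequence falls under Theorem \ref{t:edge}(a). By \eqref{e:bennett}, $K(pa\|p)\le\gamma(p)=K(2p\|p)$, so $a\le2$. If $r\ge2$, take a subsequence along which $Y_n$ and $L/\delta^r$ converge. The upper bound for case (b) in Section \ref{s:concl} and Proposition \ref{p:radial} then give $\|M\|\le2+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:threshold}(ii)]
Choose $\eps>0$ with $\delta/d\le(1-\eps)p_*$ for large $n$, and let $p=\lim\delta/d<1$.

If $p=0$, then $p'=(1+\eps)\delta/d$ is less than $p_*$, so $p'd\,\gamma(p')<L$. This gives $\limsup h(2)q/L\le(1+\eps)^{-2}$, and Proposition \ref{p:dense}(ii) applies.

Let $p>0$, $r=r(p)$ and $\kappa=1/p$. Fix $p'\in(p,p_r)$ with $p'<p/(1-\eps)$. For large $n$ we have $p'<p_*$, and so
\[
L>(p'd)^r\gamma(p')\ge\delta^r\gamma(p').
\]
In particular, $d=O(L)$ and $\delta^{r-1}\ll L$. The vertices of degree $\delta$ have $\nu$-measure $p+o(1)$, and the others contribute $o(1)$ to $\E Y_n$. Hence $Y_n$ converges in law to a variable $Y\in\{0,\kappa\}$, and $I(\kappa x)=K(x\|p)$.

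Since $\gamma(p')>\gamma(p)$, there is $x\in(x_r,1)$ with $K(x\|p)<\gamma(p')$. At $\lambda=2$, \eqref{e:orbit} and \eqref{e:pole} give $2<\phi^{r-1}(\kappa x)<\infty$. By continuity, $\lambda<\phi^{r-1}(m\kappa x)<\infty$ for some $\lambda>2$. Proposition \ref{p:tilt}, with $k=r-1$ and $\xi=\kappa x$, finishes the proof.
\end{proof}

\section{An Example with Two Degrees}

One of the simulations in \cite{WLH} uses two degrees in the ratio $1:5$. Suppose that half of the vertices have degree $\delta$ and half have degree $5\delta$, where $1\ll\delta=n^{o(1)}$. The semicircle law holds throughout this range. Here $\kappa=3$, and $Y$ equals $3$ with probability $1/6$ and $3/5$ otherwise. Thus $I(2)=K(\frac7{12}\|\frac16)\approx0.442$.

If $\delta/\log n\to b\in(0,\infty)$, Theorem \ref{t:edge}(a) shows that $\lim\lambda_1>2$ exactly when $b<1/I(2)\approx2.26$. For smaller degrees, cases (b) and (c) give
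\[
\lambda_1\to
\begin{cases}
3/\sqrt2\approx2.12,&(\log n)^{1/2}\ll\delta\ll\log n,\\[2pt]
\big(3+\tfrac32\sqrt6\big)^{1/2}\approx2.58,&(\log n)^{1/3}\ll\delta\ll(\log n)^{1/2},\\[2pt]
2\sqrt3\approx3.46,&\delta=(\log n)^{o(1)}.
\end{cases}
\]
So outliers occur even when all degrees are within a constant factor of each other.

\appendix
\section{Proof of Proposition \ref{p:dense}}\label{s:app}

\begin{proof}[Proof of (i)]
By \eqref{e:wlh}, it suffices to prove that $\E\|M\|\le2+o(1)$.

\smallskip\noindent\emph{Step 1: independent entries.}
Let $\Pi=\Id-uu^{\mathsf T}$, so that $\|M-\Pi X\Pi\|=o(1)$. Lemma \ref{l:coupling} and Jensen's inequality give
\[
\tau^2\,\E\|M\|\le\E\|\Pi X'\Pi\|+o(1).
\]
Given $N$, the matrix $\Pi X'\Pi$ is a sum of $N$ i.i.d.\ centered matrices, so its expected norm is nondecreasing in $N$. A $\Poi(D/2)$ variable exceeds $(1+\tau)D/4\ge N$ w.h.p. Replacing $N$ by such a variable and letting $\tau\uparrow1$, we get $\limsup\E\|M\|\le\limsup\E\|H\|$, where
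\[
H_{ij}=\frac{A_{ij}-p_{ij}}{\sqrt{np_{ij}}}
\]
and $A$ is now the Poisson multigraph with means $p_{ij}=d_id_j/D\ge q/n$.

\smallskip\noindent\emph{Step 2: small means.}
We use the edge universality bound of \cite[Section 2.2]{BvH}. Let $W=W_0+\sum_lW_l$ be a symmetric $n\times n$ matrix, where $W_0$ is deterministic and the $W_l$ are independent, symmetric and centered, with $\|W_l\|\le b$. Let $W^{\rm G}$ be Gaussian with the same mean and covariance. Then
\[
\big|\E\|W\|-\E\|W^{\rm G}\|\big|\le C\big(\sigma_*L^{1/2}+b^{1/3}\sigma^{2/3}L^{2/3}+bL\big),
\]
where $\sigma^2=\|\E(W-W_0)^2\|$ and $\sigma_*^2=\sup_{\|f\|=\|f'\|=1}\E\langle f,(W-W_0)f'\rangle^2$.

Condition on the entries of $H$ with $np_{ij}\le L^6$, and let them form $W_0$. Approximate the other Poisson variables by sums of Bernoulli variables. The bound applies with $b=2L^{-3}$, $\sigma\le2$ and $\sigma_*^2\le2/n$, and its right side is $o(1)$. The same holds if these other entries are given the parameter $p_{ij}=L^6/n$, and the Gaussian model does not change. So we may replace $p_{ij}$ by $\min(p_{ij},L^6/n)$ and $q$ by $\min(q,L^6)$. Now $H=X-\E X$ for the weights $w_{ij}=(np_{ij})^{-1/2}$, and $q\le np_{ij}\le L^6$.

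\smallskip\noindent\emph{Step 3: the criterion.}
We apply Lemma \ref{l:criterion} with $Z=\E X$. Lemma \ref{l:poisson} gives \eqref{e:bethe}. W.h.p.\ all degrees are at most $2L^6$ and all entries of $A$ are at most $2$.

A sum of off-diagonal entries from one row of $S$ is compound Poisson, with mean at most $1$ and jumps at most $1/q$. So it exceeds $a\ge1$ with probability at most $e^{-qh(a)}$. Hence w.h.p.\ $\max_i\alpha_i\le2+o(1)$ and $|V_R|\le n^{1-c_0}$. The entries of $Z$ are at most $L^3/n$, so $\|\one_{V_R}Z\|\le L^3\sqrt{|V_R|/n}=o(1)$. A set of $s$ vertices spans at least $k\ge s$ edges with probability at most $(eL^6s/n)^k$. This is the bound \eqref{e:span} with $\Delta=L^3$, so condition (2) follows as before.

For distinct $x,y_1,\dots,y_k$, the entries $A_{xy_l}$ and the sums $\sum_{z\notin\{x,y_1,\dots,y_k\}}S_{y_lz}$ are all independent. So some vertex has $k$ other neighbors in $V$ with probability at most $n(L^6e^{-qh(1+\eps/2)})^k+o(1)$, which tends to $0$ for large $k$. Thus \eqref{e:casea} holds with $a=2$. The vector $g$ constructed after \eqref{e:casea} gives $\|H\|\le2+o(1)$ w.h.p.

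Finally, by Lemma \ref{l:poisson}, $\|H\|\le2+\max_i\alpha_i$ outside an event of probability $O(n^{-10})$, and $\E\|H\|^2\le\E\operatorname{Tr}H^2=n+1$. Each $\alpha_i$ is compound Poisson with mean $1$ and jumps at most $2/q$, so $\PP(\max_i\alpha_i\ge a)\le ne^{-qh(a)/2}$ for $a\ge1$. It follows that $\|H\|$ is uniformly integrable, and $\E\|H\|\le2+o(1)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $a>2$ and $\zeta>0$ with $h(a)q\le(1-3\zeta)L$ for large $n$. Fix $\lambda\in(2,a/\sqrt{a-1})$, so that $am>\lambda$.

Call a vertex \emph{fresh} if it has degree $\delta$ and none of its half-edges has been exposed. To \emph{expand} a vertex with quota $k$, expose its half-edges one at a time until $k$ fresh vertices have been hit or no half-edge remains. These fresh vertices become its children.

We will perform $O(n^{1-\zeta})$ expansions with quotas $O(q)$. So $(1-o(1))n$ vertices remain fresh, and $o(D)$ half-edges are exposed. Each exposure therefore hits a fresh vertex with conditional probability at least $(1-o(1))/\kappa_n$. An expansion hits a given vertex of degree $\delta$ with probability at most $2\delta^2/D=2q/n$. The tree under construction always has $q^{O(1)}=n^{o(1)}$ vertices. Hence w.h.p.\ no exposure ever hits a vertex that is already in the current tree.

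Expand fresh roots with quota $\lceil aq\rceil$ until one meets its quota. Each attempt meets its quota or hits its own tree with conditional probability at least
\[
\PP\big(\mathrm{Bin}(\delta,(1-o(1))/\kappa_n)\ge aq\big)=e^{-(1+o(1))h(a)q}\ge n^{-1+2\zeta}.
\]
Here we used $q\to\infty$ and $\kappa_n\to\infty$. So w.h.p.\ one of the first $n^{1-\zeta}$ attempts succeeds.

Below the successful root, expand $R$ further generations with quota $\lfloor(1-\eps)q\rfloor$. There are $O(q^R)$ such expansions. The probability that one of them misses its quota without hitting the tree is $O(q^Re^{-c_0q})=o(1)$. The expected number of further edges inside the resulting tree is $n^{-1+o(1)}$, so w.h.p.\ the tree is induced.

All its weights equal $q^{-1/2}$. In the recursion \eqref{e:cavity}, the limit of $s_{\rm root}$ as $n\to\infty$ can be made arbitrarily close to $am>\lambda$ by taking $R$ large and $\eps$ small. The tree then has norm at least $\lambda$, and its spectrum is symmetric. The entries of $Z$ on it are $O(\sqrt q/n)$. By interlacing, $\min(\lambda_1,-\lambda_n)\ge\lambda-o(1)$ w.h.p.
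\end{proof}

\end{document}
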